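\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
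\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large Existence and uniqueness of affine equivariant\\[1mm]
$\psi$-estimators with high breakdown point}

\vspace*{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The classical uniquely solvable estimating equations for location and scatter in $\RR^p$ have breakdown point at most $1/(p+1)$, while the equations satisfied by high breakdown estimators can have several roots.
We show that uniqueness and high breakdown are compatible.
For every $p$ and every $\vare<1/2$, we construct a finite, smooth, affine equivariant system of estimating equations with auxiliary parameters which never has more than one root, has a root whenever no hyperplane carries more than half of the mass, and has breakdown point at least $\vare$ at every distribution vanishing on hyperplanes.
We also prove that any such system is large.
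With polynomially many equations, uniqueness of the root forces the breakdown point to be $O(p^{-c})$ at some of these distributions, for a constant $c>0$.
No monotonicity or continuity is assumed in this bound.
For fixed $\vare$, the least number of equations lies between $\exp(c(\ln p/\ln\ln p)^2)$ and $\exp(Cp)$.
\end{abstract}

\section{Introduction}

Many estimators are defined implicitly, as roots of an equation
\begin{align}\label{eq_sample}
 \sum_{i=1}^n\lambda_i\psi(x_i,t)=0,\qquad t\in\Theta,
\end{align}
where $x_1,\dots,x_n$ are observations and $\lambda_1,\dots,\lambda_n$ are nonnegative weights.
They are called $\psi$-estimators or Z-estimators, and their theory goes back to Huber \cite{Hub}.
One would like \eqref{eq_sample} to have a single root whatever the data are, and one would like this root to resist outliers.
The first wish restricts the ways of meeting the second.
For a real parameter, Barczy and P\'ales \cite{BarPal} gave necessary and sufficient conditions for every weighted sample to determine a unique estimate.
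For $\psi(x,t)=\operatorname{sign}(x-t)f(|x-t|)$ with $f(0)=0$, their condition is that $f$ be strictly increasing, which excludes all redescending estimators.
In \cite{BarPal2} they showed that, under regularity assumptions, uniqueness always comes from a function $\psi$ which is decreasing in $t$ up to a positive factor depending only on $t$.
They left the multidimensional case for further study.

On the real line monotonicity costs little, since the median is monotone and tolerates almost one half of outliers.
For affine equivariant estimation of a location vector and a scatter matrix in $\RR^p$, it costs a great deal.
The monotone M-estimators of Maronna \cite{Mar} have breakdown point at most $1/(p+1)$, see also Tyler \cite{Tyl}.
If uniqueness meant monotonicity in several dimensions too, then this defect would be shared by every uniquely solvable equation.
This leads to two problems.

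{\sl Problem 1.}
Can an affine equivariant estimator of location and scatter, with breakdown point close to $1/2$, be obtained from the unique root of finitely many estimating equations?
The unknown $t$ may contain auxiliary parameters, in the way that a scale accompanies a location.
The number of equations must not depend on the sample size, and the root must exist and be unique for all data that are not too degenerate, whether or not they are close to a model.

{\sl Problem 2.}
How many equations are needed for a given breakdown point?

We recall what is known.
The likelihood equations of the multivariate $t$ distribution with $\nu>1$ degrees of freedom have a unique root under a mild condition on the masses of affine subspaces, see Kent and Tyler \cite{KenTyl}, Dudley et al.\ \cite{DudSidWan}, and the survey of D\"umbgen et al.\ \cite{DumPauSch}.
Their contamination breakdown point at smooth distributions is $1/(p+\nu)$, see D\"umbgen and Tyler \cite{DumTyl}.
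The S-estimators of Davies \cite{Dav} reach the value $1/2$, which is the largest one that equivariance allows (Davies and Gather \cite{DavGat}).
They satisfy estimating equations (Lopuha\"a \cite{Lop}), but the right root has to be selected by a global minimization, and uniqueness results for them require assumptions on the distribution, see Tatsuoka and Tyler \cite{TatTyl}.
We know of no earlier affine equivariant, uniquely solvable systems whose breakdown point stays bounded away from zero as $p\to\infty$.
Concerning Problem 2, the bounds in \cite{Mar,Tyl} apply to equations of a special form.
Hardt and Moitra \cite{HarMoi} proved a related limitation for polynomial time algorithms, conditional on the Small Set Expansion hypothesis.

Section \ref{Sec_exist} answers Problem 1 affirmatively.
For every $k\in\NN$, Theorem \ref{Thm_exist} gives an explicit system of at most $2\binom{k+p+1}{k}^2$ equations whose breakdown point is at least $\frac{k}{2(k+p+2)}$ at every distribution vanishing on hyperplanes.
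This bound has the classical order $1/p$ for $k=1$, and it tends to $1/2$ as $k\to\infty$.
Section \ref{Sec_lower} deals with Problem 2.
Theorem \ref{Thm_lower} and Corollary \ref{Cor_size} show that the breakdown point of uniquely solvable affine equivariant systems of polynomial size tends to zero at a polynomial rate.
This result is unconditional, and it concerns arbitrary Borel functions $\psi$.
Thus the loss of robustness in high dimensions is a consequence of uniqueness itself for systems of polynomial size, and it disappears for large enough finite systems.
Section \ref{Sec_examples} contains statistical consequences.
The proofs are collected in Sections \ref{Sec_proof2}, \ref{Sec_proof3} and \ref{Sec_proof4}.

Several of our tools are borrowed.
The passage from $x$ to $(1,x)$ is that of Kent and Tyler \cite{KenTyl}.
Lemma \ref{Lem_operator} is proved by the geodesic convexity argument of the theory of scatter \cite{AudMazRuh,DumPauSch}, and its hypothesis has the form of the Brascamp--Lieb dimension condition \cite{BenCarChrTao}.
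Lemma \ref{Lem_rank} is an averaged relative of Green's hyperplane restriction theorem \cite{Gre}, and it follows Green's induction.
Polynomial lifts were used for robust subspace recovery by Bhaskara et al.\ \cite{BhaChePerVij}, and our third block of equations resembles the equation of Donaldson's balanced metrics \cite{Don}.
Comparing a truncated multiplication operator with a reproducing kernel is a known device in the theory of orthogonal polynomials, see Simon \cite{Sim}.
The final reweighting follows Lopuha\"a and Rousseeuw \cite{LopRou}.
The lower bound adapts the orthogonality argument of statistical query theory \cite{BluEtAl}, and the idea of turning a few parallel layers into the zero set of a polynomial of low degree \cite{AlmWil,DiaKan}.

Two questions remain open.
We do not determine the order of the least number of equations, and we do not know whether a finite system can attain the value $1/2$ exactly.
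We also do not propose our system as a practical algorithm for large $p$.

We use the following notation.
For a Euclidean space $E$, let $\cS(E)$ be the cone of symmetric positive definite operators on $E$.
Inequalities between symmetric operators refer to their quadratic forms.
A distribution is a Borel probability measure on $\RR^p$, and $gP$ is the image of $P$ under a map $g$.
We put
\[
 \dtv(P,Q):=\sup_{B\text{ Borel}}|P(B)-Q(B)|,\qquad
 \Delta(P):=\sup\{P(H): H\text{ is an affine hyperplane}\}.
\]
Then $\Delta(P)\leq\Delta(Q)+\dtv(P,Q)$, and $\int h\,\dd P\leq\int h\,\dd Q+\dtv(P,Q)$ for every Borel function $h$ with values in $[0,1]$.

\section{Notions and results on uniquely solvable systems with high breakdown point}
\label{Sec_exist}

We formulate everything for distributions.
Equation \eqref{eq_sample} is the case in which $P$ is proportional to $\sum_i\lambda_i\delta_{x_i}$.

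\begin{Def}\label{Def_system}
An \emph{estimating system of size $N$ on $\RR^p$} consists of a nonempty set $\Theta$, a function $\psi:\RR^p\times\Theta\to\RR^N$ which is Borel measurable in its first variable, and a map $(\mu,\Sigma):\Theta\to\RR^p\times\cS(\RR^p)$.
A point $t\in\Theta$ is a \emph{root at $P$} if $\psi(\cdot,t)$ is $P$-integrable and $\int\psi(x,t)\,P(\dd x)=0$.
The system has
\begin{enumerate}[(i)]
\item \emph{property $[U]$} if there is exactly one root $\vartheta(P)$ at every $P$ with $\Delta(P)<1/2$. We then write $\mu(P)$ and $\Sigma(P)$ for the values of $\mu$ and $\Sigma$ at $\vartheta(P)$.
\item \emph{property $[A]$} if it has property $[U]$, and
\[
 \mu(gP)=A\mu(P)+b,\qquad \Sigma(gP)=A\Sigma(P)A^\top
\]
for all such $P$ and all invertible affine maps $g(x)=Ax+b$.
\item \emph{property $[S]$} if $\Theta$ is an open convex subset of $\RR^N$, the function $\psi$ is infinitely differentiable, $\psi$ and each of its derivatives with respect to $t$ are bounded on $\RR^p\times\Theta_0$ for every compact $\Theta_0\subset\Theta$, and $\int\partial_t\psi(x,t)\,P(\dd x)$ is nonsingular whenever $t$ is a root at $P$.
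\end{enumerate}
\end{Def}

Some restriction on $\Delta(P)$ is unavoidable.
A distribution concentrated on a hyperplane is fixed by affine maps of arbitrary nonzero determinant, so it has no equivariant positive definite scatter matrix.

\begin{Def}\label{Def_breakdown}
Consider a system with property $[U]$, and let $\Delta(P_0)<1/2$.
The \emph{breakdown point} $\vare^*(P_0)$ is the supremum of those $\vare\in[0,\frac12-\Delta(P_0))$ for which
\[
 \sup\big\{\|\mu(P)\|+\|\Sigma(P)\|+\|\Sigma(P)^{-1}\| : \dtv(P,P_0)\leq\vare\big\}<\infty .
\]
\end{Def}

We now describe our system.
Fix $k\in\NN$ and a tuning constant $\alpha>0$.
Let $q:=p+1$, write $y=y(x):=(1,x)\in\RR^q$, and put
\[
 M:=\binom{k+q}{q},\quad M':=\binom{k-1+q}{q},\quad
 c_1:=\frac1{2(q+1)},\quad c_2:=\frac{k}{2(k+q)},\quad c_3:=\frac1{M+1}.
\]
For a Euclidean space $V$, let $\cT_j(V)$ be the space of symmetric tensors in $V^{\otimes j}$, with $\cT_0(V)=\RR$.
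It is spanned by the tensors $a^{\otimes j}$, and $\langle a^{\otimes j},b^{\otimes j}\rangle=\langle a,b\rangle^j$.
An operator $A$ on $V$ and a vector $y\in V$ define linear maps $A^{(j)}:\cT_j(V)\to\cT_j(V)$ and $D_y:\cT_j(V)\to\cT_{j-1}(V)$ by
\[
 A^{(j)}a^{\otimes j}:=(Aa)^{\otimes j},\qquad D_ya^{\otimes j}:=\langle a,y\rangle\,a^{\otimes(j-1)} .
\]
Let $\nu(z)\in\RR^M$ be the vector of all monomials of degree at most $k$ in $z\in\RR^q$.
The unknown is
\[
 t=(Z_1,Z_2,Z_3,\mu,\Sigma)\in\Theta:=\cS(\RR^q)\times\cS(\cT_k(\RR^q))\times\cS(\RR^M)\times\RR^p\times\cS(\RR^p).
\]

Three quantities are computed from $t$, without reference to the data.
The first is the matrix
\[
 \Gamma:=\frac{Z_1^{-1}}{\tr\big((Z_1^{(k)})^{-1}Z_2\big)}\in\cS(\RR^q).
\]
Let $\varphi_\Gamma$ be the density of the centred normal law with covariance $\Gamma$.
Next, define an inner product on the polynomials of degree at most $k$ by $(u^\top\nu,v^\top\nu)_{Z_3}:=u^\top Z_3^{-1}v$.
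For $a\in\RR^q$, put $L_a(z):=\langle a,z\rangle$.
Choose a basis $f_1,\dots,f_{M'}$ of the polynomials of degree at most $k-1$.
Let $B_0$ and $B(a)$ be the Gram matrices of $(f_j)_j$ and $(L_af_j)_j$, respectively, and set
\[
 G(a):=\frac1{M'}\tr\big((B_0+B(a))^{-1}B_0\big).
\]
This does not depend on the basis.
Finally, let $W(s):=\exp(-1/(s-\frac12))$ for $s>\frac12$ and $W(s):=0$ for $s\leq\frac12$, and put
\[
 K:=\frac{\int_{\RR^q}aa^\top W(G(a))\,\dd a}{\int_{\RR^q}W(G(a))\,\dd a}.
\]
The matrix $B(a)$ is homogeneous of degree two in $a$, and it is positive definite for $a\neq0$.
Hence $G(0)=1$, $0<G\leq1$, and $G(a)\to0$ as $\|a\|\to\infty$, locally uniformly in $Z_3$.
It follows that $K$ is well defined, positive definite, and a smooth function of $Z_3$.

\begin{Def}\label{Def_psi}
The \emph{system of order $k$} is given by $\psi=(\psi_1,\dots,\psi_5)$, where
\begin{align*}
 \psi_1(x,t)&:=\frac{yy^\top}{1+y^\top Z_1y}-c_1Z_1^{-1},\\
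 \psi_2(x,t)&:=D_y^\top\big(Z_1^{(k-1)}+D_yZ_2D_y^\top\big)^{-1}D_y-c_2Z_2^{-1},\\
 \psi_3(x,t)&:=\int_{\RR^q}\frac{\nu(z)\nu(z)^\top}{1+\nu(z)^\top Z_3\nu(z)}\,\varphi_\Gamma(z-y)\,\dd z-c_3Z_3^{-1},\\
 \psi_4(x,t)&:=\ee^{-\alpha y^\top Ky}\,(x-\mu),\\
 \psi_5(x,t)&:=\ee^{-\alpha y^\top Ky}\,\big((x-\mu)(x-\mu)^\top-\Sigma\big).
\end{align*}
\end{Def}

The function $\psi$ takes its values in the vector space of which $\Theta$ is an open subset, so there are as many equations as unknowns.
Our first main result is the following.

\begin{Thm}\label{Thm_exist}
Let $p,k\in\NN$, $\alpha>0$, and $\vare_k:=\frac{k}{2(k+p+2)}$.
The system of order $k$ has size at most $2\binom{k+p+1}{k}^2$, and the following assertions hold.
\begin{enumerate}[(i)]
\item There is at most one root at every distribution $P$, and there is a root if $\Delta(P)\leq1/2$.
\item The system has properties $[U]$, $[A]$ and $[S]$.
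\item If $\Delta(P_0)<\vare_k$, then $\vare^*(P_0)\geq\vare_k-\Delta(P_0)$.
\end{enumerate}
\end{Thm}

The first three blocks of equations are instances of a single equation, which is treated in the next lemma.

\begin{Lem}\label{Lem_operator}
Let $D$ be a random linear map from a Euclidean space $E$ into another one, and let $c>0$.
Then the equation
\begin{align}\label{eq_operator}
 \EE\big(D^\top(I+DZD^\top)^{-1}D\big)-cZ^{-1}=0,\qquad Z\in\cS(E),
\end{align}
has at most one solution, and the derivative of its left hand side is nonsingular at a solution.
A solution exists if $\EE(\dim DU)>c\dim U$ for every nonzero subspace $U$ of $E$.
\end{Lem}

For the second block, this condition involves all subspaces of a space of tensors.
The following inequality reduces it to the masses of hyperplanes.

\begin{Lem}\label{Lem_rank}
Let $\eta$ be a random vector in a Euclidean space $V$ of dimension $r\geq1$, and let $\theta\in(0,1]$.
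Suppose that $\PP(\eta\notin H)\geq\theta$ for every proper linear subspace $H$ of $V$.
Then, for every $k\in\NN$ and every subspace $U$ of $\cT_k(V)$,
\[
 \EE(\dim D_\eta U)\geq\frac{\theta k}{k+r-1}\dim U .
\]
\end{Lem}

The auxiliary parameters $Z_1,Z_2,Z_3$ need not stay bounded under contamination.
Robustness comes from two inequalities which hold at every root.

\begin{Pro}\label{Pro_inequalities}
Let $t$ be a root of the system of order $k$ at $P$.
Let $\eta$ have the law of $y(x)$ under $P$, and let $\zeta$ be an independent centred normal vector with covariance $\Gamma$.
Then, for every nonzero $a\in\RR^q$,
\begin{align}
 &\EE\min\Big(1,\frac{\langle a,\eta\rangle^2}{a^\top\Gamma a}\Big)\geq c_2,\label{eq_Gamma}\\
 &2\vare_k\,G(a)\leq\EE\frac1{1+\langle a,\eta+\zeta\rangle^2}\leq1-2\vare_k(1-G(a)).\label{eq_G}
\end{align}
\end{Pro}

By \eqref{eq_Gamma}, a proportion of outliers smaller than $c_2$ cannot make the noise $\zeta$ large.
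The noise is nevertheless nondegenerate, and this makes the third block solvable.
By \eqref{eq_G}, the function $G$, which is determined by finitely many numbers, records the spread of the smoothed data in all directions and at all scales, with an error of at most $1-2\vare_k$.

\section{A lower bound for the number of equations}
\label{Sec_lower}

Our second main result applies to every system with properties $[U]$ and $[A]$.
The set $\Theta$ is arbitrary, and nothing is assumed about the dependence of $\psi$ on $t$.

\begin{Thm}\label{Thm_lower}
Let $m,\ell,p\in\NN$ satisfy $\binom{m+2\ell+1}{m}\leq p$.
For every estimating system of size $N$ on $\RR^p$ with properties $[U]$ and $[A]$, there is a compactly supported distribution $P_0$ such that $\Delta(P_0)=0$ and
\[
 \vare^*(P_0)\leq2\ee^{-2\ell^2/m}+8N2^{-m/4}.
\]
\end{Thm}

For $\vare\in(0,\frac12)$, let $N(p,\vare)$ be the least size of a system on $\RR^p$ with properties $[U]$ and $[A]$ such that $\vare^*(P_0)\geq\vare$ whenever $\Delta(P_0)=0$.

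\begin{Cor}\label{Cor_size}
\begin{enumerate}[(i)]
\item For every $s\geq1$, there is $c>0$ with the following property. For all large $p$, every system on $\RR^p$ of size at most $p^s$ with properties $[U]$ and $[A]$ satisfies $\vare^*(P_0)\leq p^{-c}$ for some $P_0$ with $\Delta(P_0)=0$.
\item For every $\vare\in(0,\frac12)$, there is $c>0$ such that, for all large $p$,
\[
 \exp\bigg(c\Big(\frac{\ln p}{\ln\ln p}\Big)^2\bigg)\leq N(p,\vare)\leq\Big(\frac5{1-2\vare}\Big)^{2p+2}.
\]
The upper bound holds for every $p\in\NN$.
\end{enumerate}
\end{Cor}

\begin{Rem}
The distribution $P_0$ in the proof of Theorem \ref{Thm_lower} is carried by an algebraic variety.
The theorem therefore does not exclude a small system with high breakdown point at, say, the normal distributions only.
The guarantee that it excludes is the usual one for high breakdown estimators, which covers all data in general position.
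\proofend
\end{Rem}

\section{Statistical consequences and examples}
\label{Sec_examples}

\begin{Ex}[Weighted samples]
Suppose that no $p+1$ of the points $x_1,\dots,x_n\in\RR^p$ lie on a hyperplane, and that the $p$ largest weights make up at most half of the total weight, which is positive.
Then, for the system of order $k$, equation \eqref{eq_sample} has exactly one solution.
For equal weights, this requires only $n\geq2p$, however large $k$ is.
Replacing $j$ of the observations changes the empirical distribution by at most $j/n$ in total variation.
Hence, if $j+p<\vare_kn$, the solution continues to exist uniquely, and $\mu$, $\Sigma$ and $\Sigma^{-1}$ remain bounded over all such replacements.
The new points may coincide or be coplanar, which is the kind of contamination responsible for the low breakdown point of monotone M-estimators \cite{Tyl}.
\proofend
\end{Ex}

\begin{Ex}[Selecting a root by further equations]
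An S-estimator satisfies $p(p+3)/2$ estimating equations \cite{Lop}.
One may try to remove their unwanted roots by adding moment conditions or auxiliary parameters.
By Corollary \ref{Cor_size}, polynomially many additions cannot give property $[U]$ while preserving equivariance and a fixed positive breakdown point.
The same conclusion holds for any affine equivariant procedure which solves polynomially many uniquely solvable estimating equations in succession, since these equations can be stacked into one system.
\proofend
\end{Ex}

Because the root is unique, the usual asymptotic theory applies to it without a preliminary consistent estimator.

\begin{Pro}\label{Pro_asymp}
Consider the system of order $k$.
Let $P_n$ be the empirical distribution of the first $n$ terms of an i.i.d.\ sequence with law $P$, where $\Delta(P)<1/2$.
Then, almost surely, there is a unique root $t_n$ at $P_n$ for all large $n$, and $t_n\to t_0:=\vartheta(P)$.
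Moreover, $\sqrt n(t_n-t_0)$ is asymptotically centred normal with covariance $J^{-1}C(J^{-1})^\top$, where
\[
 J:=\int\partial_t\psi(x,t_0)\,P(\dd x),\qquad C:=\int\psi(x,t_0)\psi(x,t_0)^\top P(\dd x).
\]
If $P$ has finite fourth moments, then, as $\alpha\downarrow0$, the pair $(\mu(P),\Sigma(P))$ tends to the mean and covariance of $P$, and the asymptotic covariance of the $(\mu,\Sigma)$ component of $t_n$ tends to that of the sample mean and sample covariance.
\end{Pro}

The bound in Theorem \ref{Thm_exist}(iii) does not depend on $\alpha$.
It can therefore be combined with an efficiency at the normal model arbitrarily close to one.

\section{Proofs for Section \ref{Sec_exist}}
\label{Sec_proof2}

For a linear map $D$ and positive definite operators $A$ and $Z$ of matching sizes, put $T:=(A+DZD^\top)^{-1}$ and $R:=D^\top TD$.
Then
\begin{align}\label{eq_R}
 0\leq R\leq Z^{-1},\qquad R\leq D^\top A^{-1}D .
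\end{align}
The last inequality follows from $T\leq A^{-1}$.
For the others, note that $Z^{1/2}RZ^{1/2}=C^\top(I+CC^\top)^{-1}C$ with $C:=A^{-1/2}DZ^{1/2}$.
Thus $T$, $R$ and $TD=T^{1/2}(T^{1/2}D)$ are bounded uniformly in $D$, as long as $(A,Z)$ stays in a compact set.
Since $\dd T=-T(\dd A+D\,\dd Z\,D^\top)T$, every derivative of $R$ with respect to $(A,Z)$ is a polynomial in $T$, $TD$, $(TD)^\top$ and $R$.
These derivatives are therefore bounded in the same way.

\medskip
\noindent{\bf Proof of Lemma \ref{Lem_operator}.}
Define
\[
 \Phi(Z):=\EE\ln\frac{\det(I+DZD^\top)}{\det(I+DD^\top)}-c\ln\det Z,\qquad Z\in\cS(E).
\]
The integrand vanishes at $Z=I$, and its gradient is the operator $R$ with $A=I$.
By the bounds above, $\Phi$ is finite and smooth, and its gradient is the left hand side of \eqref{eq_operator}.

Let $n:=\dim E$.
For a basis $b_1,\dots,b_n$ of $E$ and a nonzero $h\in\RR^n$, consider the curve $Z(s):=\sum_j\ee^{sh_j}b_jb_j^\top$.
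By simultaneous diagonalization, any two distinct points of $\cS(E)$ lie on such a curve, and such a curve leaves any point with any prescribed nonzero velocity.
The function $\ln\det Z(s)$ is affine in $s$.
By the Cauchy--Binet formula,
\begin{align}\label{eq_CB}
 \det(I+DZ(s)D^\top)=\sum_{J\subseteq\{1,\dots,n\}}g_J\,\ee^{sh_J},\qquad h_J:=\sum_{j\in J}h_j,
\end{align}
where $g_J\geq0$ is the Gram determinant of $(Db_j)_{j\in J}$, and $g_\emptyset=1$.
The second derivative of the logarithm of \eqref{eq_CB} is the variance of $h_J$ when $J$ has probability proportional to $g_J\ee^{sh_J}$.
Hence $\Phi(Z(s))$ is convex.
The variance is positive whenever $h_j\neq0$ and $Db_j\neq0$ for some $j$.

Suppose that \eqref{eq_operator} has a solution.
Evaluating its quadratic form at $b\neq0$, we see that $\PP(Db\neq0)>0$.
Thus $\Phi$ has a positive second derivative along all the curves above.
Consequently, it has only one critical point, and its Hessian at that point is positive definite.

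Now assume the dimension condition.
Take a curve with $Z(0)=I$, and order its basis so that $h_1\geq\dots\geq h_n$.
Let $U_j$ be the span of $b_1,\dots,b_j$, with $U_0:=\{0\}$.
Write $h_j^\pm$ for the positive and negative parts of $h_j$, and put $h_{n+1}^+:=0$.
The set
\[
 J:=\{j: h_j>0,\ \dim DU_j>\dim DU_{j-1}\}
\]
satisfies $g_J>0$ and $h_J=\sum_j(h_j^+-h_{j+1}^+)\dim DU_j$.
By \eqref{eq_CB} and bounded convergence,
\begin{align}\label{eq_slope}
 \lim_{s\to\infty}\frac{\Phi(Z(s))}{s}\geq\sum_{j=1}^n(h_j^+-h_{j+1}^+)\big(\EE(\dim DU_j)-cj\big)+c\sum_{j=1}^nh_j^->0 .
\end{align}
We claim that the set of symmetric operators $H$ with $\Phi(\ee^H)\leq\Phi(I)$ is bounded.
Otherwise, take a sequence $H_i$ in it with $\|H_i\|\to\infty$ and $H_i/\|H_i\|\to H$.
Convexity along rays and continuity give $\Phi(\ee^{sH})\leq\Phi(I)$ for all $s\geq0$, contrary to \eqref{eq_slope}.
Hence $\Phi$ attains its minimum, and the minimizer solves \eqref{eq_operator}.
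\proofend

\noindent{\bf Proof of Lemma \ref{Lem_rank}.}
We use induction on $k+r$, and we may assume that $U\neq\{0\}$.
The set $\{y: D_yU=\{0\}\}$ is a proper subspace of $V$, so $\EE(\dim D_\eta U)\geq\theta$.
This settles the cases $k=1$ and $r=1$, in which $k\dim U\leq k+r-1$.

Let $k,r\geq2$.
The conditional law of $\eta$ given $\eta\neq0$ satisfies the hypothesis with $\theta/\PP(\eta\neq0)$ in place of $\theta$, and the assertion for this law implies the assertion for $\eta$.
So we may assume that $\eta\neq0$ almost surely.
Put $d:=\EE(\dim D_\eta U)$, so that $\EE\dim(U\cap\ker D_\eta)=\dim U-d$.
Let $\eta'$ be an independent copy of $\eta$.
Since $D_\eta D_{\eta'}=D_{\eta'}D_\eta$,
\begin{align}\label{eq_inclusion}
 D_{\eta'}(U\cap\ker D_\eta)\subseteq(D_{\eta'}U)\cap\ker D_\eta .
\end{align}

First fix $\eta$.
The kernel of $D_\eta$ on $\cT_k(V)$ is $\cT_k(\eta^\perp)$.
On this space, $D_{\eta'}$ depends only on the orthogonal projection of $\eta'$ to $\eta^\perp$, and this projection satisfies the hypothesis in $\eta^\perp$ with the same $\theta$.
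By the case $(k,r-1)$, the expected dimension of the left hand side of \eqref{eq_inclusion} is at least
$\frac{\theta k}{k+r-2}(\dim U-d)$.

Next fix $\eta'$, and apply the case $(k-1,r)$ to the subspace $D_{\eta'}U$.
It shows that the expected dimension of the right hand side of \eqref{eq_inclusion} is at most
$\big(1-\frac{\theta(k-1)}{k+r-2}\big)d$.
Comparing the two bounds, we obtain
\[
 \theta k\dim U\leq(k+r-2+\theta)\,d\leq(k+r-1)\,d,
\]
which is the assertion.
\proofend

\noindent{\bf Proof of Proposition \ref{Pro_inequalities}.}
Put $v:=a^{\otimes k}$, $s:=a^\top Z_1^{-1}a$, and $\tau:=\tr((Z_1^{(k)})^{-1}Z_2)$.
Then $Z_2\leq\tau Z_1^{(k)}$, and hence
\[
 h:=v^\top Z_2^{-1}v\geq s^k/\tau=s^{k-1}a^\top\Gamma a .
\]
Let $R_y$ be the first term of $\psi_2$.
By \eqref{eq_R}, we have $v^\top R_yv\leq h$ and $v^\top R_yv\leq\langle a,y\rangle^2s^{k-1}$.
Therefore
\[
 \frac{v^\top R_yv}{h}\leq\min\Big(1,\frac{\langle a,y\rangle^2}{a^\top\Gamma a}\Big).
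\]
By the second block of equations, the left hand side has expectation $c_2$ at $y=\eta$.
This proves \eqref{eq_Gamma}.

Let $\widetilde P$ be the law of $\eta+\zeta$, and define
\[
 \sigma(\dd z):=\frac{M+1}{1+\nu(z)^\top Z_3\nu(z)}\,\widetilde P(\dd z).
\]
The third block says that $\int\nu\nu^\top\dd\sigma=Z_3^{-1}$.
Thus $(\cdot,\cdot)_{Z_3}$ is the inner product of $L^2(\sigma)$.
In the definition of $G(a)$, choose the basis $(f_j)$ so that $B_0+B(a)=I$.
Then
\[
 G(a)=\frac1{M'}\sum_{j=1}^{M'}\int f_j^2\,\dd\sigma .
\]
The complex polynomials $(1+\mathrm iL_a)f_j$ have degree at most $k$, and they are orthonormal in the complex space $L^2(\sigma)$.
If we write them as $u_j^\top\nu$, then the vectors $Z_3^{-1/2}u_j$ are orthonormal in $\mathbb C^M$.
Bessel's inequality, applied to $Z_3^{1/2}\nu(z)$, gives
\[
 (1+L_a(z)^2)\sum_{j=1}^{M'}f_j(z)^2\leq\nu(z)^\top Z_3\nu(z),\qquad z\in\RR^q .
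\]
Consequently, $\rho:=\frac1{M'}(1+L_a^2)\big(\sum_jf_j^2\big)\sigma$ is a probability measure such that
\[
 \frac{M'}{M+1}\,\rho\leq\widetilde P,\qquad G(a)=\int\frac{\dd\rho}{1+L_a^2}.
\]
Since $M'/M=k/(k+q)$ and $M\geq k+q$, we have $M'/(M+1)\geq k/(k+q+1)=2\vare_k$.
So $2\vare_k\rho\leq\widetilde P$.
Integrating the nonnegative functions $1/(1+L_a^2)$ and $1-1/(1+L_a^2)$, we get \eqref{eq_G}.
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_exist}.}
Both $q$ and $\dim\cT_k(\RR^q)=M-M'$ are at most $M-1$, and $(\mu,\Sigma)$ has fewer coordinates than $Z_1$.
The size is therefore at most $3\binom M2+\binom{M+1}2\leq2M^2$.

(i): The system is triangular, so we solve the blocks one after another.
Let $\eta$ have the law of $y(x)$ under $P$.
The first three blocks are equations of the form \eqref{eq_operator} for $Z_1$, $Z_2$ and $Z_3$, with
\[
 D=\eta^\top,\qquad D=(Z_1^{(k-1)})^{-1/2}D_\eta,\qquad D=\nu(\eta+\zeta)^\top,
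\]
respectively.
Here $\zeta$ is an independent centred normal vector with covariance $\Gamma$.
By Lemma \ref{Lem_operator}, each block has at most one solution, given the previous ones.
The last two blocks say that $\mu$ and $\Sigma$ are the mean and covariance of the probability measure proportional to $wP$, where
\[
 w(x):=\ee^{-\alpha y^\top Ky}\in(0,1].
\]
So there is at most one root.

Let $\Delta(P)\leq1/2$.
For a proper linear subspace $H$ of $\RR^q$, the set $\{x: y(x)\in H\}$ is contained in an affine hyperplane.
Thus Lemma \ref{Lem_rank} applies with $\theta=1/2$ and $r=q$.
Used with the degrees $1$ and $k$, it verifies the dimension condition for the first two blocks, because
\[
 \frac1{2q}>c_1,\qquad\frac{k}{2(k+q-1)}>c_2 .
\]
In the third block, $\eta+\zeta$ has a density, so a nonzero polynomial vanishes at it with probability zero.
Hence $\dim DU=1>c_3\dim U$ almost surely for every nonzero subspace $U$ of $\RR^M$.
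Finally, $wP$ has finite second moments and is not concentrated on a hyperplane, so $\Sigma$ exists and is positive definite.

(ii): Property $[U]$ follows from (i).
We turn to $[S]$.
Smoothness and the bounds on the derivatives of $\psi_1$ and $\psi_2$ follow from the discussion after \eqref{eq_R}.
For $\psi_3$ we use, in addition, that all derivatives of $\varphi_\Gamma$ have $L^1$ norms which are locally bounded in $\Gamma$.
The derivatives of $\psi_4$ and $\psi_5$ are polynomials in $x$ multiplied by $w(x)$, and they are bounded because $K$ is positive definite.
At a root, the Jacobian is block triangular.
Its first three diagonal blocks are nonsingular by Lemma \ref{Lem_operator}, and the last two are $-\int w\,\dd P$ times the identity.

To prove $[A]$, let $g(x)=Ax+b$.
There are invertible matrices $F$ and $F_\nu$ such that $y(g(x))=Fy(x)$ and $\nu(Fz)=F_\nu\nu(z)$.
Put $F_1:=F$, $F_2:=F^{(k)}$ and $F_3:=F_\nu$.
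Given $t$, define $t'$ by
\[
 Z_i':=(F_i^\top)^{-1}Z_iF_i^{-1}\quad(i=1,2,3),\qquad\mu':=A\mu+b,\qquad\Sigma':=A\Sigma A^\top .
\]
Then $\Gamma'=F\Gamma F^\top$.
Testing on the tensors $a^{\otimes k}$, we find that $D_{Fy}=\big((F^\top)^{(k-1)}\big)^{-1}D_y(F^\top)^{(k)}$.
It follows that
\[
 \psi_i(g(x),t')=F_i\,\psi_i(x,t)\,F_i^\top,\qquad i=1,2,3 .
\]
Further, $(f,h)_{Z_3'}=(f\circ F,h\circ F)_{Z_3}$ and $L_a\circ F=L_{F^\top a}$.
Therefore $G'(a)=G(F^\top a)$, where $G'$ is the function belonging to $t'$, and so $K'=(F^\top)^{-1}KF^{-1}$.
The weight $w$ is thus unchanged, whence $\psi_4(g(x),t')=A\psi_4(x,t)$ and $\psi_5(g(x),t')=A\psi_5(x,t)A^\top$.
So $t'$ is a root at $gP$ whenever $t$ is a root at $P$, and $[A]$ follows from uniqueness.

(iii): Fix $\vare\geq0$ with $\vare+\Delta(P_0)<\vare_k$.
Let $\dtv(P,P_0)\leq\vare$.
Then $\Delta(P)<1/2$, so there is a root $t$ at $P$.
The constants in the following four steps do not depend on $P$.

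{\sl Step 1: $\Gamma$ is bounded.}
Apply \eqref{eq_Gamma} to a unit eigenvector belonging to the largest eigenvalue of $\Gamma$.
We get
\[
 c_2\leq\vare+\int\min\big(1,\|y\|^2/\|\Gamma\|\big)\,\dd P_0 .
\]
The integral tends to zero as $\|\Gamma\|\to\infty$, and $c_2>\vare_k>\vare$.
Hence $\|\Gamma\|\leq C_1$ for a constant $C_1$.

{\sl Step 2: $G$ is large near the origin.}
For real $u$ and $v$, we have $\frac{(u+v)^2}{1+(u+v)^2}\leq\min(1,2u^2)+2v^2$.
The second inequality in \eqref{eq_G} therefore gives
\[
 2\vare_k(1-G(a))\leq\vare+\int\min\big(1,2\|a\|^2\|y\|^2\big)\,\dd P_0+2C_1\|a\|^2 .
\]
The right hand side tends to $\vare<\vare_k$ as $a\to0$.
So there are constants $r_1,\gamma>0$ such that $G(a)\geq\frac12+\gamma$ for $\|a\|\leq r_1$.

{\sl Step 3: $G$ is small far from the origin.}
Let $\zeta_0$ be a standard normal variable, and put
\[
 \omega(u):=\sup_{s>0}\EE\frac1{1+(u+s\zeta_0)^2}\in[0,1],\qquad u\in\RR .
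\]
The density of $s\zeta_0$ at $z$ is at most $1/|z|$.
Splitting according to whether $|u+s\zeta_0|\leq\sqrt{|u|}$, we obtain
\[
 \omega(u)\leq\frac1{1+|u|}+\frac{2\sqrt{|u|}}{|u|-\sqrt{|u|}},\qquad|u|>1,
\]
so $\omega(u)\to0$ as $|u|\to\infty$.
By the first inequality in \eqref{eq_G},
\[
 2\vare_k\,G(a)\leq\vare+\int\omega(\langle a,y\rangle)\,\dd P_0 .
\]
If $\|a_i\|\to\infty$ and $a_i/\|a_i\|\to a_0$, then $\omega(\langle a_i,y\rangle)\to0$ whenever $\langle a_0,y\rangle\neq0$.
By Fatou's lemma, the upper limit of the last integral as $\|a\|\to\infty$ is at most $\Delta(P_0)$.
Since $\vare+\Delta(P_0)<\vare_k$, there is a constant $r_2$ such that $G(a)\leq\frac12$ for $\|a\|\geq r_2$.

{\sl Step 4: conclusion.}
The function $W\circ G$ is at most $1$ everywhere, is at least $W(\frac12+\gamma)$ on the ball of radius $r_1$, and vanishes outside the ball of radius $r_2$.
Hence $\kappa_1I\leq K\leq\kappa_2I$ for positive constants $\kappa_1,\kappa_2$, and
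\[
 \ee^{-\alpha\kappa_2(1+\|x\|^2)}\leq w(x)\leq\ee^{-\alpha\kappa_1(1+\|x\|^2)} .
\]
For $n\in\NN$, a unit vector $b\in\RR^p$ and $\beta\in\RR$, let
\[
 S_n(b,\beta):=\{x:\|x\|\leq n,\ |\langle b,x\rangle-\beta|\geq1/n\}.
\]
There is an $n$ such that $P_0(S_n(b,\beta))\geq1/2$ for all $b$ and $\beta$.
Otherwise, we could choose counterexamples $(b_n,\beta_n)$ and pass to a subsequence along which $b_n\to b$ and $\beta_n\to\beta\in[-\infty,\infty]$.
Fatou's lemma would then give $P_0(\{x:\langle b,x\rangle=\beta\})\geq1/2$, which is impossible.

For this $n$, we have $P(S_n(b,\beta))\geq\frac12-\vare$.
Put $\kappa:=(\frac12-\vare)\ee^{-\alpha\kappa_2(1+n^2)}>0$.
Then $\kappa\leq\int w\,\dd P\leq1$.
Since $w(x)(1+\|x\|^2)$ is bounded by a constant, $\mu$ and $\Sigma$ are bounded.
Finally, taking $\beta:=\langle b,\mu\rangle$, we get
\[
 b^\top\Sigma b\geq\int w(x)\langle b,x-\mu\rangle^2P(\dd x)\geq\kappa/n^2
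\]
for every unit vector $b$.
So $\Sigma^{-1}$ is bounded as well.
\proofend

\section{Proofs for Section \ref{Sec_lower}}
\label{Sec_proof3}

We shall find a single point $t_*\in\Theta$ which is a root at contaminated versions of flatter and flatter affine images of one distribution.
The first lemma passes from approximate equality of bounded expectations to an exact root.

\begin{Lem}\label{Lem_exact}
Let $P$ be a distribution, let $f:\RR^p\to\RR^N$ be a $P$-integrable Borel function with $\int f\,\dd P=0$, and let $\gamma>0$.
Then there are a Borel set $B$ with $P(B)\leq\gamma$, and at most $N$ Borel functions $F_i$ with $|F_i|\leq N/\gamma$, having the following property.
For every distribution $Q$, there is a distribution $Q'$ such that $f$ is $Q'$-integrable, $\int f\,\dd Q'=0$, and
\[
 \dtv(Q,Q')\leq Q(B)+\gamma+2\sum_i\Big|\int F_i\,\dd Q-\int F_i\,\dd P\Big| .
\]
\end{Lem}

\noindent{\bf Proof.}
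By Auerbach's lemma, a finite dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
Apply this to the span of the components of $f$ in $L^1(P)$, and extend the functionals by the Hahn--Banach theorem.
We obtain at most $N$ pairs of Borel functions $f_i,b_i$ such that
\[
 \int|f_i|\,\dd P=1,\qquad\int f_i\,\dd P=0,\qquad|b_i|\leq1,\qquad\int b_if_j\,\dd P=\delta_{ij}.
\]
Outside a $P$-null Borel set $B_1$, the components of $f$ are fixed linear combinations of the $f_i$.
Put $B:=B_1\cup\{\sum_i|f_i|>N/\gamma\}$ and $F_i:=f_i\mathbf 1_{B^c}$.
Then $P(B)\leq\gamma$ by Markov's inequality.

If $Q(B)=1$, take $Q':=P$.
Otherwise, let $e_i:=\int F_i\,\dd Q-\int F_i\,\dd P$ and $e:=\sum_i|e_i|$, and consider the nonzero nonnegative measure
\[
 \widetilde Q:=\mathbf 1_{B^c}Q+\mathbf 1_BP+\sum_i(|e_i|-e_ib_i)P .
\]
Each $f_j$ is $\widetilde Q$-integrable, and
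\[
 \int f_j\,\dd\widetilde Q=\int F_j\,\dd Q+\int_Bf_j\,\dd P-e_j=\int f_j\,\dd P=0 .
\]
Since $\widetilde Q(B_1)=0$, it follows that $\int f\,\dd\widetilde Q=0$.
Let $Q'$ be the normalization of $\widetilde Q$.
The mass of $\widetilde Q$ is at most $1+\gamma+2e$, so both $Q$ and $Q'$ dominate $\mathbf 1_{B^c}Q/(1+\gamma+2e)$.
This measure has mass at least $1-Q(B)-\gamma-2e$, which proves the bound.
\proofend

\begin{Lem}\label{Lem_orth}
Let $\theta_1,\dots,\theta_n$ be real random variables.
Suppose that, for $i\neq j$, the law of $(\theta_i,\theta_j)$ is within $1/n^2$ of the product of its marginals in total variation.
Then every random variable $F$ with $|F|\leq C$, where $C>0$, satisfies
\[
 \frac1n\sum_{i=1}^n\EE\big|\EE(F\,|\,\theta_i)-\EE F\big|\leq2C\sqrt{2/n}.
\]
\end{Lem}

\noindent{\bf Proof.}
Put $F_0:=(F-\EE F)/(2C)$ and $h_i:=\EE(F_0\,|\,\theta_i)$.
Then $|h_i|\leq1$ and $\EE h_i=0$, so $|\EE(h_ih_j)|\leq2/n^2$ for $i\neq j$.
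By the Cauchy--Schwarz inequality,
\[
 S:=\sum_i\EE h_i^2=\EE\Big(F_0\sum_ih_i\Big)\leq\sqrt{S+2}.
\]
Hence $S\leq2$, and $\frac1n\sum_i\EE|h_i|\leq\sqrt{S/n}\leq\sqrt{2/n}$.
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_lower}.}
Let $\vare_0:=2\ee^{-2\ell^2/m}+8N2^{-m/4}$.
We may assume that $\vare_0<1/2$.

{\sl Step 1: a reference distribution.}
Put $p':=p-\binom{m+2\ell+1}{m}\geq0$.
Let $u,z,\beta,\zeta$ be independent and uniformly distributed on $[-\frac12,\frac12]^m$, $[0,1]^{p'}$, $[0,1]$ and $[0,1]$, respectively.
Let $\phi(u)$ be the vector of all nonconstant monomials of degree at most $2\ell+1$ in $u$.
Writing $\{\cdot\}$ for the fractional part, define the following random vectors in $\RR^p$:
\[
 \xi_0:=(\phi(u),z,\zeta),\qquad\xi_n:=\big(\phi(u),z,\{\beta+\zeta/n\}\big),\quad n\in\NN .
\]
They all have the same compactly supported law $P_*$.
A nonzero affine function of $\xi_0$ is a nonzero polynomial in $(u,z,\zeta)$, so $\Delta(P_*)=0$.
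Let $t_*:=\vartheta(P_*)$.

{\sl Step 2: nearly independent variables.}
Let $V:=\{v\in\{-1,1\}^m: v_1=1\}$ and $\chi(r):=\prod_{|j|\leq\ell}(r-j)$.
The roots of $\chi$ are simple.
Hence, for small $\delta>0$ and $|j|\leq\ell$, there is a smooth function $r_j:[0,1]\to\RR$ with nonvanishing derivative such that $\chi(r_j(b))=\delta b$, and $r_j\to j$ uniformly as $\delta\downarrow0$.
For integers $j$ with $|j|>\ell$, put $r_j\equiv j$.
Define
\[
 J_v:=\lfloor\langle v,u\rangle\rfloor,\qquad\theta_v:=\langle v,u\rangle-r_{J_v}(\beta),\qquad v\in V .
\]
Distinct $v,v'\in V$ are linearly independent, so $(\langle v,u\rangle,\langle v',u\rangle)$ has a compactly supported density.
Let $f_{j,j'}$ be this density multiplied by the indicator of $[j,j+1)\times[j',j'+1)$.
Then $(\theta_v,\theta_{v'})$ has the density
\[
 (\theta,\theta')\mapsto\sum_{j,j'}\int_0^1f_{j,j'}\big(\theta+r_j(b),\theta'+r_{j'}(b)\big)\,\dd b .
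\]
Translation is continuous in $L^1$.
So, as $\delta\downarrow0$, this density converges in $L^1$ to that of the pair $(\{\langle v,u\rangle\},\{\langle v',u\rangle\})$.
This pair is uniform on $[0,1)^2$.
Indeed, its nontrivial Fourier coefficients vanish, because $av+a'v'$ is a nonzero integer vector for all integers $a,a'$ not both zero.
We can therefore fix $\delta>0$ so that the $2^{m-1}$ variables $\theta_v$ satisfy the hypothesis of Lemma \ref{Lem_orth}.

{\sl Step 3: the conditional laws.}
Let $\PP_{v,\theta}$ be a regular conditional distribution of $(u,z,\beta,\zeta)$ given $\theta_v=\theta$.
The statements in this step hold for almost every $\theta$ with respect to the law of $\theta_v$.
Let $Q_{n,v,\theta}$ be the law of $\xi_n$ under $\PP_{v,\theta}$, and put $\Omega_v:=\{|J_v|\leq\ell\}$.
If $\PP_{v,\theta}(\Omega_v)>0$, let $P_{v,\theta}$ be the law of $\xi_0$ under $\PP_{v,\theta}(\,\cdot\,|\,\Omega_v)$.

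For $|j|\leq\ell$, the map $(u,b)\mapsto(u,\langle v,u\rangle-r_j(b))$ is a diffeomorphism onto its image.
Thus the law of $(u,\theta_v)$ on the event $\Omega_v$ is absolutely continuous.
Consequently, $(u,z,\zeta)$ has a density under $\PP_{v,\theta}(\,\cdot\,|\,\Omega_v)$, and, as in Step 1,
\begin{align}\label{eq_diffuse}
 \Delta(P_{v,\theta})=0 .
\end{align}

Since $\chi$ has degree $2\ell+1$, there is an affine function $\Lambda$, depending on $(v,\theta)$, such that $\Lambda(\phi(u))=\chi(\langle v,u\rangle-\theta)/\delta$ identically in $u$.
On $\Omega_v$, we have $\Lambda(\phi(u))=\beta$ almost surely with respect to $\PP_{v,\theta}$.
The affine map
\[
 g_n(x',x'',x_p):=\big(x',x'',\Lambda(x')+x_p/n\big)
\]
has a linear part of determinant $1/n$, and $\xi_n=g_n(\xi_0)$ on $\Omega_v\cap\{\beta<1-1/n\}$.
Both $Q_{n,v,\theta}$ and $g_nP_{v,\theta}$ dominate the image under $\xi_n$ of the restriction of $\PP_{v,\theta}$ to this event.
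Therefore
\begin{align}\label{eq_flat}
 \dtv(Q_{n,v,\theta},g_nP_{v,\theta})\leq\PP_{v,\theta}(\Omega_v^c)+\PP_{v,\theta}(\beta\geq1-1/n).
\end{align}

{\sl Step 4: averaging.}
Apply Lemma \ref{Lem_exact} with $P:=P_*$, $f:=\psi(\cdot,t_*)$ and $\gamma:=2N2^{-m/4}$.
Put
\begin{align*}
 d_n(v,\theta):={}&\PP_{v,\theta}(\Omega_v^c)+\PP_{v,\theta}(\beta\geq1-1/n)\\
 &+Q_{n,v,\theta}(B)+\gamma+2\sum_i\Big|\int F_i\,\dd Q_{n,v,\theta}-\int F_i\,\dd P_*\Big| .
\end{align*}
Hoeffding's inequality gives $\PP(\Omega_v^c)\leq\PP(|\langle v,u\rangle|>\ell)\leq2\ee^{-2\ell^2/m}$.
Using this, the bound $P_*(B)\leq\gamma$, and Lemma \ref{Lem_orth} for each of the variables $F_i(\xi_n)$, we get
\[
 \frac1{|V|}\sum_{v\in V}\EE d_n(v,\theta_v)
 \leq2\ee^{-2\ell^2/m}+\frac1n+2\gamma+2N\cdot\frac{4N}{\gamma}2^{-m/2}=\vare_0+\frac1n .
\]
By Fatou's lemma, there is a pair $(v,\theta)$, outside the countably many exceptional null sets of Step 3, such that $\liminf_nd_n(v,\theta)\leq\vare_0$.
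In particular, $\PP_{v,\theta}(\Omega_v)>0$.
Let $P_0:=P_{v,\theta}$.
It is compactly supported, and $\Delta(P_0)=0$ by \eqref{eq_diffuse}.

{\sl Step 5: breakdown.}
Let $\vare\in(\vare_0,\frac12)$.
By Lemma \ref{Lem_exact} and \eqref{eq_flat}, for infinitely many $n$ there is a distribution $Q_n'$ at which $t_*$ is a root and for which $\dtv(Q_n',g_nP_0)\leq\vare$.
As $\Delta(Q_n')\leq\vare<1/2$, property $[U]$ gives $\vartheta(Q_n')=t_*$.
Put $P_n:=g_n^{-1}Q_n'$.
Then $\dtv(P_n,P_0)\leq\vare$, while property $[A]$ yields
\[
 \det\Sigma(P_n)=n^2\det\Sigma(P_*)\to\infty .
\]
Hence $\vare^*(P_0)\leq\vare$.
Letting $\vare\downarrow\vare_0$ completes the proof.
\proofend

\noindent{\bf Proof of Corollary \ref{Cor_size}.}
(i): Let $m:=\lceil4(s+1)\log_2p\rceil$, so that $8N2^{-m/4}\leq8/p$.
Let $\ell:=\lfloor\kappa m\rfloor$, with $\kappa\in(0,1)$ to be chosen.
For large $p$, we have $\ell\geq1$ and $2\ell+1\leq3\kappa m$.
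Further, $\ln\binom{m+j}{m}\leq j\ln(\ee(1+m/j))$, and the right hand side increases with $j$.
Thus
\[
 \ln\binom{m+2\ell+1}{m}\leq3\kappa m\ln\Big(\ee+\frac{\ee}{3\kappa}\Big)\leq\ln p
\]
if $\kappa$ is small enough in terms of $s$.
For large $p$, we also have $2\ell^2/m\geq\kappa^2m\geq\kappa^2\ln p$.
Theorem \ref{Thm_lower} now gives $\vare^*(P_0)\leq2p^{-\kappa^2}+8/p$, so we can take $c:=\kappa^2/2$.

(ii): For the lower bound, let
\[
 m:=\bigg\lfloor\frac1{32\ln(4/\vare)}\Big(\frac{\ln p}{\ln\ln p}\Big)^2\bigg\rfloor,\qquad
 \ell:=\Big\lceil\sqrt{\tfrac m2\ln(4/\vare)}\,\Big\rceil .
\]
For large $p$,
\[
 \ln\binom{m+2\ell+1}{m}\leq(2\ell+1)\ln(m+1)\leq\Big(\frac{\ln p}{4\ln\ln p}+3\Big)\cdot2\ln\ln p\leq\ln p .
\]
Since $2\ee^{-2\ell^2/m}\leq\vare/2$, Theorem \ref{Thm_lower} implies that $N(p,\vare)\geq\vare2^{m/4}/16$, which has the required form.

For the upper bound, take $k:=\lceil2\vare(p+2)/(1-2\vare)\rceil$.
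Then $\vare_k\geq\vare$ and $k+p+1\leq(p+2)/(1-2\vare)$.
By Theorem \ref{Thm_exist},
\[
 N(p,\vare)\leq2\binom{k+p+1}{p+1}^2\leq2\Big(\frac{3\ee/2}{1-2\vare}\Big)^{2p+2}\leq\Big(\frac5{1-2\vare}\Big)^{2p+2}
\]
for every $p\in\NN$.
\proofend

\section{Proofs for Section \ref{Sec_examples}}
\label{Sec_proof4}

\noindent{\bf Proof of Proposition \ref{Pro_asymp}.}
Put $\Psi_n(t):=\int\psi(x,t)\,P_n(\dd x)$.
By property $[S]$, the functions $\psi(x,\cdot)$ and their first derivatives are bounded and Lipschitz on a closed ball around $t_0$, uniformly in $x$.
The strong law of large numbers therefore shows that, almost surely, $\Psi_n$ and its derivative converge to their expectations uniformly on this ball.
The matrix $J$ is nonsingular.
Hence, for every sufficiently small closed ball around $t_0$ and all large $n$, the map $t\mapsto t-J^{-1}\Psi_n(t)$ is a contraction of that ball into itself.
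Its fixed point is a root at $P_n$, and it is the only one by Theorem \ref{Thm_exist}(i).
This proves the existence, uniqueness and convergence of $t_n$.
Taylor's formula gives $0=\Psi_n(t_0)+(J+o(1))(t_n-t_0)$, and the central limit theorem for $\Psi_n(t_0)$ yields the stated limit law.

Now let $P$ have finite fourth moments, and let $\alpha\downarrow0$.
The first three blocks of equations and their solution do not depend on $\alpha$.
The weight $w$ is at most $1$ and tends to $1$ pointwise, so $(\mu(P),\Sigma(P))$ tends to the mean and covariance of $P$.
The derivatives of $\psi_4$ and $\psi_5$ with respect to $(Z_1,Z_2,Z_3)$ at $t_0$ are bounded by a constant multiple of $\alpha(1+\|x\|^4)$.
By dominated convergence, $J$ tends to a nonsingular matrix which is block diagonal with respect to the splitting into $(Z_1,Z_2,Z_3)$ and $(\mu,\Sigma)$, and $C$ converges as well.
The $(\mu,\Sigma)$ blocks of the two limits are those of the estimating function $\big(x-\mu,(x-\mu)(x-\mu)^\top-\Sigma\big)$, whose root is the pair of the sample mean and sample covariance.
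\proofend

\end{document}
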